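# Repairing Bayesian Regression by Enlarging the Model, and When This Is Impossible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian regression can fail when the noise is misspecified, even if the model contains the true regression function. The known general remedy is a learning rate, which changes Bayes' rule. We determine when one can instead keep Bayes' rule and enlarge the model. For symmetric noise we give an explicit enlargement, the *folded prior*. It is arbitrarily close to the original prior and leaves the prior on the regression function unchanged. Its standard posterior contracts under the usual well-specified conditions, for arbitrary heteroskedasticity and with no prior mass condition on the true noise distribution. For skewed noise we give a model for which *every* enlargement fails, although a fixed learning rate succeeds. Finally, we prove a dichotomy for all moment restrictions on a finite outcome space. Enlargement can always protect a true restriction from being discredited if and only if the restriction amounts to fixing the conditional distribution given a statistic.

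## 1 Introduction

**The Problem.** Grünwald and van Ommen (2014), henceforth GvO, showed by simulation that standard Bayesian linear regression can break down on heteroskedastic data. They traced this to *hypercompression*: a mixture of bad regression functions can imitate the noise, and so fit the data better than the true regression function does. Their remedy raises the likelihood to a power $\eta<1$.

A strict Bayesian will object that nothing is wrong with Bayes' rule. If the noise model is too narrow, one should keep what one has and add more noise distributions. GvO discuss this position in their Section 7, but do not settle whether it can work. The difficulty is that we do not know which noise distribution to add. The variance can be any function of a high-dimensional covariate, and no prior gives appreciable mass to the neighborhoods of all such functions.

So is a learning rate merely convenient, or can it do something that no enlargement can? We show that the answer depends on what is assumed about the noise.

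**The Solution for Symmetric Noise: The Folded Prior.** In GvO's experiments the noise is symmetric. In this case it is unnecessary to model the true noise. It suffices to let the true regression function *inherit* whatever fit its competitors achieve. We arrange this by closing the prior under reflection of noise distributions about regression functions. Theorem 1 gives a finite-sample bound for the resulting posterior, with $\eta=1$. It needs no moments of the noise, no smoothness of its scale and no Cesàro averaging.

**The Type of Misspecification Decides.** If we know only that the noise has mean zero, the strict Bayesian's program fails. Theorem 2 gives a prior with two constant regression functions and three possible outcomes. Every enlargement of it becomes convinced, on some data, that the true regression function is wrong. The same holds for every prior that predicts nearly as well under log-loss. Yet with a small fixed learning rate, the original prior finds the truth exponentially fast, uniformly over designs and noise distributions.

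Theorem 3 locates the boundary between the two cases. Symmetry lies on the good side. Means and quantiles lie on the bad side, apart from degenerate cases.

### 1.1 Overview of this Paper

Section 2 fixes the setting. Section 3 constructs the folded prior and states its guarantee. Section 4 gives the impossibility result and the dichotomy. Section 5 explains both outcomes informally, and Section 6 discusses earlier work and limitations. The proofs are in the appendices.

## 2 Preliminaries: Setting, Enlargements, Sieves

### 2.1 Setting and Enlargements

Unless stated otherwise, the data $Z_i=(X_i,Y_i)$ are i.i.d. $\sim P^*$. As in GvO, a *prior* $\Pi$ is a distribution on conditional densities $q(y\mid x)$. It depends neither on the sample size nor on the observed covariates. Its marginal likelihood is
$$m(z^n)=\int\prod_{i=1}^n q(y_i\mid x_i)\,d\Pi(q),$$
and $-\log m$ is the cumulative log-loss of its predictions. The $\eta$-generalized posterior uses $q^\eta$ in place of $q$. An unqualified "posterior" has $\eta=1$.

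We call a prior $\Pi'$ an *enlargement* of $\Pi$ if $\Pi'\ge\beta\Pi$ for some $\beta>0$. Its marginal likelihood then satisfies $m'\ge\beta m$.

### 2.2 A Special Case: Symmetric Noise

A *symmetric regression model* consists of functions $f_\theta(x)$ and positive Lebesgue densities $q_\theta(y\mid x)$, $\theta\in\Theta$. Both are jointly measurable, and $q_\theta(\cdot\mid x)$ is symmetric about $f_\theta(x)$. The main example is $N(f_\theta(x),\sigma_\theta^2)$. We also write $\Pi$ for the prior on $\Theta$.

Let $\tau$ be an integer power of two. We say that $P^*$ has *symmetric noise about $f^*$ at scale $\tau$* if $\xi=Y-f^*(X)$ is symmetric given $X$ and
$$P^*(|\xi|\le\tau/2\mid X)\ge 1/2\quad\text{a.s.}$$
The inequality holds, for instance, if $\operatorname{Var}(Y\mid X)\le\tau^2/8$. Noise-free points and Cauchy noise are both allowed.

Write $\langle t\rangle=\max(-1,\min(1,t))$. We measure error by the truncated $L_2$ distance
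$$d(f,g)^2=\mathbf E\,\big\langle (f(X)-g(X))/\tau\big\rangle^2 .$$
For uniformly bounded functions it is equivalent to the $L_2$ distance.

Let $P^*_g$ be obtained from $P^*$ by replacing $Y$ by $2g(X)-Y$ with probability $1/2$. Let $J(g)=D(P^*\|P_g^*)$ be the Kullback–Leibler divergence. Then $J(f^*)=0$. If the noise is normal with variance $\sigma^2(x)>0$, convexity of $D$ gives
$$J(g)\le \mathbf E\big[(g(X)-f^*(X))^2/\sigma^2(X)\big].\tag{1}$$
Note that $J$ does not involve the model's noise distributions.

### 2.3 Sieves

A *sieve* is an increasing sequence of measurable sets $\Theta_j\subset\Theta$, $j\ge1$, with
$$r_j:=\Pi(\Theta\setminus\Theta_j)\to0.$$
Each $\Theta_j$ comes with a nonempty list of at most $e^j$ *brackets*: pairs of measurable functions $l\le u$, such that every $\theta\in\Theta_j$ has $l\le f_\theta\le u$ for some pair on the list. Let $w_j$ be the largest $d(l,u)$ on the $j$-th list. The widths $w_j$ depend on $P^*$. They appear in the bound but not in the construction.

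## 3 The Folded Prior

### 3.1 Construction

Fix a symmetric regression model, a prior $\Pi$, a sieve and $\alpha\in(0,1)$. We need three ingredients.

**Folding.** For a function $g$, set
$$(S_gq)(y\mid x)=\tfrac12q(y\mid x)+\tfrac12q(2g(x)-y\mid x).$$
This density is symmetric about $g$.

**Bets.** Put $\lambda=1/300$. A *bet* $b=(a,t)$ consists of a function $a$ with values in $[-1,1]$ and a scale $t>0$. Its payoff against $f$ is
$$e_{f,b}(x,y)=1+\lambda a(x)\big\langle (y-f(x))/t\big\rangle .$$
If $q$ is symmetric about $f$, then $q\,e_{f,b}$ is again a conditional density.

A *random bet* is drawn as follows. Choose $t=2^i$, $i\in\mathbb Z$, with probability $\nu(t)\propto e^{-i^2}$. With probability $1/2$, set $a=0$. Otherwise choose $j\ge1$ with probability $2^{-j}$, a bracket $(l,u)$ uniformly from the $j$-th list, and $\theta'\sim\Pi$. Then set $a=\langle(f_{\theta'}-l)/t\rangle$.

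**Heavier tails.** Put $\Theta_0=\emptyset$ and $r_0=1$. Let $v$ be the probability density relative to $\Pi$ that is proportional to $r_{j-1}^{-1/3}$ on $\Theta_j\setminus\Theta_{j-1}$. Its normalizing constant lies between $1$ and $\int_0^1r^{-1/3}dr=3/2$. Hence, up to $\Pi$-null sets,
$$v\ge\tfrac23,\qquad v\ge\tfrac23r_j^{-1/3}\ \text{ outside }\Theta_j,\qquad \int v^2\,d\Pi\le3.\tag{2}$$

The *folded prior* $\Pi'$ is generated by the following independent draws.

1. Choose $k\ge0$ with probability $(1-\alpha)\alpha^k$.
2. Draw $\theta_0,\dots,\theta_{k-1}$ from $v\Pi$, draw $\theta_k$ from $\Pi$, and draw random bets $b_1,\dots,b_k$.
3. Set $q_0=q_{\theta_0}$ and $q_i=S_{f_{\theta_i}}\big(q_{i-1}\,e_{f_{\theta_{i-1}},b_i}\big)$ for $i=1,\dots,k$.
4. Output the density $q_k$, with label $\theta:=\theta_k$.

The output is a proper density, symmetric about $f_\theta$, and $\theta\sim\Pi$. So the prior on the regression function is unchanged. The case $k=0$ shows that $\Pi'\ge(1-\alpha)\Pi$. On every sequence, the cumulative log-loss therefore exceeds that of the original prior by at most $\log\frac1{1-\alpha}$.

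Let $M_\theta$ be the marginal likelihood under $\Pi'$ given the label $\theta$. The posterior of $\theta$ has density $M_\theta/m'$ relative to $\Pi$.

### 3.2 Standard Bayes Learns under Symmetric Noise

For the posterior to be defined we assume that $m'(Z^n)<\infty$ a.s. This is automatic if $P^*$ has conditional Lebesgue densities. For normal models with an inverse gamma prior on $\sigma^2$, it holds for every $P^*$ (Lemma 3).

**Theorem 1.** *Let $P^*$ have symmetric noise about $f^*$ at scale $\tau$, and let $n\ge1$.*

*(a) If $f_\theta=f^*$, then $\mathbf E[m'/M_\theta]\le3/\alpha$.*

*(b) Let $K\ge1$. Suppose that $nJ(f_\theta)\le K$ on a set $\Theta^*$ with $\Pi(\Theta^*)\ge e^{-K}$. Let $j\ge1$, $\delta\in(0,1)$ and $L=(4K+2\log(2/\alpha))/\delta$. With probability at least $1-\delta$,*
$$\int_{\Theta_j}d(f_\theta,f^*)^2\,d\Pi'(\theta\mid Z^n)\le C\Big(w_j^2+\frac{j+L+(\log\tau)^2}{n}\Big)$$
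*and*
$$\Pi'(\theta\notin\Theta_j\mid Z^n)\le3e^Lr_j^{1/3}.$$
*Here $C$ is a universal constant.*

Part (a) is a no-hypercompression inequality that survives misspecification. The whole model outperforms the submodel of $f^*$ by $h$ log-loss units with probability at most $3e^{-h}/\alpha$.

### 3.3 Instantiating the Bound

**The usual contraction conditions.** Suppose that $r_j$ decreases exponentially, and let $\epsilon_n$ satisfy $n\epsilon_n^2\ge1$. Suppose also that the brackets have $L_2$ width at most $\epsilon_n$ for all $j\ge n\epsilon_n^2$, and that
$$\Pi(\|f_\theta-f^*\|_2\le\epsilon_n)\ge e^{-n\epsilon_n^2}.$$
These are remaining mass, entropy and prior mass conditions of the kind used for correct models (Ghosal et al., 2000; van der Vaart and van Zanten, 2008).

Let the noise be normal, with *any* measurable variance function bounded away from $0$ and $\infty$. By (1) we may take $K$ proportional to $n\epsilon_n^2$. For each $\delta$, take $j$ to be a large multiple of $L$. This gives
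$$\Pi'\big(d(f_\theta,f^*)>C_n\epsilon_n\mid Z^n\big)\to0\quad\text{in probability, whenever }C_n\to\infty.$$

**Countable models.** Suppose that $\sum_\theta\Pi(\theta)^\kappa<\infty$ for some $\kappa<1$, as in GvO's Theorem 1. Let $\Theta_j$ contain the $\lfloor e^j\rfloor$ most probable elements. Then $w_j=0$ and $r_j$ decreases exponentially. For every symmetric noise at scale $\tau$, the squared contraction rate is
$$\inf_\theta\Big\{J(f_\theta)+\frac{1+\log(1/\Pi(\theta))}{n}\Big\}.$$
This is an index of resolvability (Barron and Cover, 1991) with no term for describing the noise.

**The in-lier example.** If $\Pi(f_\theta=f^*)>0$, then $K$ can be held fixed as $n$ grows. Consistency then needs only $w_j\to0$, however slowly $r_j$ decreases.

Take GvO's prior on infinitely many nested linear models. Move an arbitrarily small mass onto the finite rational coefficient vectors, charging each of them and keeping the prior on $\sigma^2$. Let $\Theta_j$ bound both the model order and the coefficients by $p_j$, where $p_j\to\infty$ slowly. Use brackets $x\beta\pm p_j^{-2}\sum_{i\le p_j}|x_i|$, with $\beta$ on a grid of mesh $p_j^{-2}$. The folded posterior is then consistent in $d$, both in GvO's main wrong-model experiment and in their polynomial example, since both have rational coefficients.

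## 4 Models That No Enlargement Repairs

In this section $\mathcal X=\mathbb N$ and $\mathcal Y$ is finite. For $\psi:\mathcal Y\to\mathbb R^k$ and a distribution $p$ on $\mathcal Y$, write $p\psi=\sum_yp(y)\psi(y)$. A *moment restriction* is a nonempty set $H=\{p:p\psi=0\}$. Write $q_x=q(\cdot\mid x)$ and
$$\mathcal H=\{q:q_x\in H\text{ for all }x\}.$$
For $\psi(y)=y-\mu$, the set $\mathcal H$ says that the regression function is the constant $\mu$. In that case $\mathbf E_X|q_X\psi|$ is the $L_1$ distance between $\mu$ and the regression function of $q$.

**Definition.** A prior $\Pi$ is *irreparable for $H$* if there are $\epsilon,\gamma>0$ such that both of the following hold.

1. For all large $n$, and every prior $\Pi'$ with $m'\ge e^{-\gamma n}m$ on all samples of size $n$, there is a $P^*$ with conditional distribution in $\mathcal H$ such that
$$\mathbf E\;\Pi'\big(q:\mathbf E_X|q_X\psi|\le\epsilon\ \big|\ Z^n\big)\le e^{-\gamma n}.$$
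2. For every enlargement $\Pi'$ there are $q^*\in\mathcal H$ and a fixed sequence $x_1,x_2,\dots$ such that, for independent $Y_i\sim q^*_{x_i}$, we have $\Pi'(\mathcal H\mid Z^n)\to0$ almost surely.

Item 1 covers every enlargement once $n$ is large. Nothing restricts the distributions that $\Pi'$ may add.

### 4.1 A Learning Rate Succeeds Where Every Enlargement Fails

Let $\mathcal Y=\{0,1,2\}$. For $\zeta>0$, consider the two exponential families
$$p(y)\propto a(y)e^{ty}\quad\text{and}\quad p(y)\propto b(y)e^{ty},\qquad a=(1,1,\zeta),\quad b=(1,\zeta,1).$$
Let $A_\mu$ and $B_\mu$ be their members with mean $\mu$.

The prior $\Pi$ first draws $\mu$ uniformly from $\{1/2,(1-\delta)/2\}$. Then, independently for each $x$, it sets $q_x$ to $A_\mu$ or $B_\mu$ with equal probability. Thus the regression function is constant, and each $x$ has one of two noise levels.

**Theorem 2.** *There are $\delta,\zeta,\eta_0,c>0$ such that:*

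*(a) $\Pi$ is irreparable for the restriction that the mean is $1/2$.*

*(b) Let $0<\eta\le\eta_0$, and let the regression function of $P^*$ be either of the two constants. For all $n$, the expected $\eta$-generalized posterior probability of the other constant is at most $e^{-c\eta n}$.*

A Bayesian could avoid the failure by *discarding* one of the two families. By part (a), every such escape costs a linear amount of log-loss on some samples. This proves a form of the tension between log-loss and regression performance that GvO describe, and it applies to all priors on conditional distributions.

### 4.2 The Dichotomy

A moment restriction $H$ is a polytope. Call it *conditional* if its extreme points have pairwise disjoint supports. Such an $H$ fixes the distribution of $Y$ within each of several disjoint cells, and leaves the probabilities of these cells free.

**Theorem 3.** *Let $H$ be a moment restriction.*

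*(a) Suppose $H$ is conditional. For every prior $\Pi$ with $m>0$ and every $\alpha\in(0,1)$, there is a prior $\Pi'\ge(1-\alpha)\Pi$ with*
$$\mathbf E\big[1/\Pi'(\mathcal H\mid Z^n)\big]\le1/\alpha$$
*for all $n$, all fixed or i.i.d. designs, and all true conditional distributions in $\mathcal H$.*

*(b) Suppose $H$ is not conditional. Then some prior with $m>0$ is irreparable for $H$.*

Symmetry about $\mu$ is conditional, with cells $\{\mu-t,\mu+t\}$. The restriction "the mean is $\mu$" is not conditional once there are two outcomes on one side of $\mu$ and one on the other. A nondegenerate quantile restriction on three or more outcomes is not conditional either.

## 5 The Two Outcomes Explained

This section is informal and is not used in the proofs.

### 5.1 Explanation I: Inheriting Hypercompression

Suppose a mixture of wrong regression functions fits the data very well. Fold every density in the mixture about $f^*$. This preserves the fit to the absolute residuals $|Y_i-f^*(X_i)|$. It discards only the fit to their signs, and those are fair coin flips. So the folded mixture does about as well as the original, and it has the correct regression function.

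The bets turn this tie into a win. Before the fold, the likelihood of each wrong $f$ is multiplied by the winnings of a bet against $f$. The submodel of $f^*$ inherits those winnings too. Since the new densities can hypercompress as well, the construction has to be iterated.

### 5.2 Explanation II: Busy and Quiet Covariate Values

In Theorem 2, let a few covariate values occur often and have distribution $A=(\frac12,\frac12,0)$. Let many others occur rarely and have distribution $B=(\frac34,0,\frac14)$. Both distributions have mean $1/2$.

The prior does not know which values will be busy, so it must keep weight on $A$ everywhere. At a quiet value it then predicts too few zeros. Lowering the mean by $\delta/2$ gains order $\delta$ at the quiet values, and loses only order $\delta^2$ per observation at the busy ones. No distribution with the correct mean can reproduce this gain.

## 6 Discussion, Open Problems and Conclusion

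Under symmetric noise, heteroskedasticity alone does not force us to abandon Bayes' rule. Under a mean restriction, a learning rate can achieve something that no amount of model expansion can.

### 6.1 Related Work I: Consistency under Misspecification

Grünwald and Langford (2007) proved inconsistency for a particular classification model and prior. Guarantees for generalized posteriors are given by Zhang (2006), Grünwald (2012), Grünwald and Mehta (2020) and, for generalized linear models, de Heide et al. (2020). They need neither symmetry nor a sieve, but they change the updating rule, as do Baraud and Birgé (2020).

For the standard posterior, Kleijn and van der Vaart (2006) give general conditions and treat regression with errors independent of the covariates. Seizilles and Siebel (2026) allow misspecified variances when the working variances are suitably close to the true ones or overestimate them. Pelenis (2014) and Norets (2015) model covariate-dependent noise nonparametrically, under regularity conditions on that dependence. Chae et al. (2019) exploit symmetry with an unknown error density common to all observations. Diaconis and Freedman (1986) showed that a flexible prior on symmetric errors can itself cause inconsistency. Theorem 1 differs from the positive results in that it keeps the original prior as a component and never requires the noise distribution to be learnable.

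### 6.2 Related Work II: E-Values and Nuisance Parameters

Conditioning on absolute residuals is classical (Efron, 1969). Payoffs of the form one plus an odd function appear in Ramdas et al. (2020). Larsson et al. (2025) identify symmetrization as a reverse information projection. Building on Li (1999), Grünwald et al. (2024) use such projections to make a Bayes factor an e-value at a given sample size. We borrow these ideas. What we add is a prior closed under projection and betting, and a characterization of when one prior can serve all designs.

The negative results are in the tradition of Neyman and Scott (1948), Robins and Ritov (1997) and Ritov et al. (2014). The mechanism resembles informative cluster size (Williamson et al., 2003). In the Robins–Ritov example, the successful estimator uses known sampling probabilities. In ours, the target depends only on the conditional distribution, and the successful procedure knows nothing about the design.

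### 6.3 Future Work and Open Problems

1. Theorem 1(b) needs the sieve remainder to be small relative to the prior mass near $f^*$. It does not cover GvO's unmodified prior, which is continuous and has very heavy tails. Is there an enlargement for which prior mass alone suffices?
2. We make no claim about efficient computation of the folded posterior, or about the reliability of its predictive variance.
3. The model in Theorem 2 is not normal. Can homoskedastic normal models always be repaired under skewed noise?

## A Folding (proof of Theorem 1)

For a function of $z^n$, let $S_g$ denote its average over the $2^n$ maps that reflect a subset of the $y_i$ about the $g(x_i)$. On product densities this agrees with folding each factor. Define
$$E_\theta=\mathbf E_b\prod_{i=1}^ne_{f_\theta,b}(z_i),\qquad N=\int v(\theta)M_\theta E_\theta\,d\Pi(\theta),$$
where $\mathbf E_b$ averages over a random bet.

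Let $M_\theta^{(k)}$ be the marginal likelihood given $k$ and $\theta_k=\theta$. Conditioning on $\theta_{k-1}$ gives, for $k\ge1$,
$$M^{(k)}_\theta=S_{f_\theta}\int v(\theta')M^{(k-1)}_{\theta'}E_{\theta'}\,d\Pi(\theta').$$
Summing with weights $(1-\alpha)\alpha^k$ yields
$$M_\theta=(1-\alpha)\prod_iq_\theta(y_i\mid x_i)+\alpha\,S_{f_\theta}N.\tag{3}$$
Put
$$W=\frac N{m'}=\int v(\theta)E_\theta\,d\Pi'(\theta\mid Z^n),\qquad R_g=\frac N{S_gN},$$
with $R_g=0$ if $S_gN=\infty$. The distribution $(P_g^*)^n$ is invariant under the $2^n$ reflections, and so is $S_gN$. Averaging over them gives
$$\mathbf E_{(P_g^*)^n}R_g\le1.\tag{4}$$

We state two lemmas, derive the theorem, and then prove the lemmas.

**Lemma 1.** *Under the assumptions of Theorem 1(b), $\mathbf E\log(1+W)\le2K+\log(2/\alpha)$.*

**Lemma 2.** *Let $l\le u$ and $h$ be functions with $d(l,u)\le\epsilon$, $d(h,f^*)\le\epsilon$ and $d(l,f^*)\ge40\epsilon$. Let $b=(\langle(h-l)/\tau\rangle,\tau)$. There is a positive function $\underline e$ such that $e_{f,b}\ge\underline e$ whenever $l\le f\le u$, and*
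$$\mathbf E[1/\underline e(Z)]\le\exp\big(-c_0\,d(l,f^*)^2\big),\qquad c_0=1/4000.$$
*Moreover, $J(g)\ge c_0\,d(g,f^*)^2$ for every $g$.*

**Proof of Theorem 1.** Half of the bets are trivial, so $E_\theta\ge1/2$. By (2), $N\ge m'/3$. If $f_\theta=f^*$, then (3) gives $m'/M_\theta\le3R_{f^*}/\alpha$. Since $P^*_{f^*}=P^*$, part (a) follows from (4).

For (b), Lemma 1 and Markov's inequality give $W\le e^L$ with probability at least $1-\delta/2$. Outside $\Theta_j$ we have $vE_\theta\ge r_j^{-1/3}/3$. This proves the second bound, which is trivial if $r_j=0$.

For the first bound, put $\epsilon=\max(w_j,64\sqrt{K/n})$. By the last claim of Lemma 2, $d(f_{\theta'},f^*)\le\epsilon$ for $\theta'\in\Theta^*$. Call a bracket on the $j$-th list *far* if $d(l,f^*)\ge40\epsilon$.

For a far bracket, apply Lemma 2 with $h=f_{\theta'}$. Let $V$ be the average of $\prod_i\underline e(Z_i)$ over $\theta'\sim\Pi(\cdot\mid\Theta^*)$. Jensen's inequality and independence give
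$$\mathbf E[1/V]\le e^{-c_0nd(l,f^*)^2}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every far bracket satisfies
$$V\ge(\delta/2)\,e^{-j}\,e^{c_0nd(l,f^*)^2}.$$

A random bet is nontrivial and uses scale $\tau$, this bracket and some $\theta'\in\Theta^*$ with probability at least $\frac12\nu(\tau)e^{-2j-K}$. So for $f_\theta$ in a far bracket,
$$v(\theta)E_\theta\ge\frac{\delta\,\nu(\tau)}6\,e^{-3j-K}\,e^{c_0nd(l,f^*)^2}.$$

Now let $\rho\ge80\epsilon$. If $\theta\in\Theta_j$ and $d(f_\theta,f^*)\ge\rho$, then its bracket has $d(l,f^*)\ge\rho-w_j\ge\rho/2$ and is far. On the intersection of the two events we therefore have, for all such $\rho$,
$$\Pi'\big(\theta\in\Theta_j,\ d(f_\theta,f^*)\ge\rho\mid Z^n\big)\le e^{Q-c_0n\rho^2/4},\qquad Q=L+3j+K+\log\frac6{\delta\,\nu(\tau)}.$$
Integrating over $\rho^2$ bounds the integral in the theorem by $(80\epsilon)^2+4(Q+1)/(c_0n)$. Finally, $K\le L$, $\log(1/\delta)\le L$, and $\log(1/\nu(\tau))$ is at most a constant times $1+(\log\tau)^2$. ∎

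**Proof of Lemma 1.** Let $\mathbf E_g$ denote the average over $g=f_\theta$ with $\theta\sim\Pi(\cdot\mid\Theta^*)$. By (3) and Jensen's inequality,
$$m'\ge\alpha e^{-K}\,\mathbf E_gS_gN\ge\alpha e^{-K}\exp(\mathbf E_g\log S_gN).$$
In particular, $S_gN$ is a.s. finite for almost every $g$, and so is $N\le2^nS_gN$. Since $t\mapsto\log(1+e^t)$ is convex,
$$1+W\le\frac{e^K}\alpha\Big(1+e^{\mathbf E_g\log R_g}\Big)\le\frac{e^K}\alpha\exp\big(\mathbf E_g\log(1+R_g)\big).$$
The Donsker–Varadhan inequality states that $\mathbf E_P\phi\le D(P\|P')+\log\mathbf E_{P'}e^\phi$ for bounded $\phi$. Together with (4), it gives
$$\mathbf E\log(1+R_g)\le nJ(g)+\log2\le K+\log 2.$$
Taking logarithms and expectations in the preceding display finishes the proof. ∎

**Proof of Lemma 2.** Rescale so that $\tau=1$. Write
$$a=\langle h-l\rangle,\quad\Delta=\langle f^*-l\rangle,\quad\chi=|\langle h-f^*\rangle|,\quad\omega=\langle u-l\rangle.$$
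We use the inequality $|\langle s\rangle-\langle t\rangle|\le2|\langle s-t\rangle|$. It gives $|a-\Delta|\le2\chi$. For $l\le f\le u$ it also gives
$$e_{f,b}\ge\underline e:=1+\lambda U,\qquad U=a\langle y-l\rangle-2|a|\omega,\qquad |U|\le3|a|\le 3.$$

Let $\Psi(t)=\mathbf E[\langle t+\xi\rangle\mid X]$. This function is odd, nondecreasing, 1-Lipschitz and bounded by 1. Its slope is at least $1/2$ on $(-1/2,1/2)$. Hence $\langle t\rangle\Psi(t)\ge\langle t\rangle^2/4$ and $|\Psi(t)|\le|\langle t\rangle|$. Therefore
$$\mathbf E[U\mid X]=a\Psi(f^*-l)-2|a|\omega\ge\tfrac14\Delta^2-2\chi|\Delta|-2(|\Delta|+2\chi)\omega.$$

Put $\rho=d(l,f^*)\ge40\epsilon$. By Cauchy–Schwarz,
$$\mathbf EU\ge\tfrac14\rho^2-4\epsilon\rho-4\epsilon^2\ge\tfrac17\rho^2,\qquad\mathbf EU^2\le9(\rho+2\epsilon)^2\le10\rho^2.$$
Since $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$,
$$\mathbf E[1/\underline e]\le1-(\lambda/7-20\lambda^2)\rho^2\le e^{-c_0\rho^2}.$$

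For the last claim take $l=u=g$, $h=f^*$ and $\epsilon=0$. Then $\underline e=e_{g,b}$ has mean 1 under $P_g^*$. By the Donsker–Varadhan and Jensen inequalities,
$$J(g)\ge\mathbf E\log\underline e\ge-\log\mathbf E[1/\underline e]\ge c_0\,d(g,f^*)^2.\qquad∎$$

**Lemma 3.** *If $q_\theta(\cdot\mid x)=N(f_\theta(x),\sigma_\theta^2)$ and $1/\sigma_\theta$ has all moments under $\Pi$, then $m'$ is finite on every sample.*

**Proof.** Fix $x$. Put $\sigma=\sigma_{\theta_0}$ and $\Lambda=\sum_{i\le k}1/t_i$, where the $t_i$ are the scales of the bets. Expanding the folds writes $q_k(\cdot\mid x)$ as a sum of $2^k$ terms. Each term $\phi$ is a normal density of variance $\sigma^2$ times a positive function whose logarithm is $\Lambda$-Lipschitz.

Starting from any $y$, move toward the mean of that normal density, over an interval of length $(\Lambda+1/\sigma)^{-1}$. On this interval $\phi\ge e^{-2}\phi(y)$. Thus $\phi(y)\le e^2(\Lambda+1/\sigma)\int\phi$. Summing over the terms gives $q_k\le e^2(\Lambda+1/\sigma)$.

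This bound has all moments under $\Pi'$. Indeed, $k$ is geometric and each $1/t_i$ has all moments. By (2) and Cauchy–Schwarz, $1/\sigma$ has all moments under $v\Pi$. ∎

## B Irreparability (proofs of Theorems 2 and 3)

Both negative results follow from one lemma, proved at the end. Let $A,B\in H$, and let $A',B'$ be distributions on $\mathcal Y$. Let $\omega\in(0,1)$, $c,T>0$ and $\bar p=\omega A'+(1-\omega)B'$. Define
$$G_1(p)=\sum_{y:B(y)>0}\frac{B(y)p(y)}{\bar p(y)}-1,$$
$$G_2(p)=\frac1\omega\exp\Big\{T\Big(\sum_{y:A(y)>0}\frac{A(y)p(y)}{A'(y)}-1\Big)\Big\}-1,$$
and $G=G_1+cG_2$. Let $\Pi^\times$ be the prior under which the $q_x$ are independent, each equal to $A'$ with probability $\omega$ and to $B'$ otherwise.

**Lemma 4.** *Suppose that $A'$ and $B'$ are strictly positive, and that $G<0$ at every extreme point of $H$. Then every enlargement of $\Pi^\times$, including $\Pi^\times$ itself, is irreparable for $H$.*

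Note that $G(p)$ is continuous in $(A',B')$ wherever the displayed denominators are positive. We may therefore verify the strict inequalities for distributions with zeros, and then perturb them.

**Proof of Theorem 2(a).** The distributions with mean $1/2$ form the segment between $A=(\frac12,\frac12,0)$ and $B=(\frac34,0,\frac14)$. For $\mu=(1-\delta)/2$ and $\zeta\to0$, the distributions $A_\mu$ and $B_\mu$ converge to
$$A'=\Big(\frac{1+\delta}2,\frac{1-\delta}2,0\Big),\qquad B'=\Big(\frac{3+\delta}4,0,\frac{1-\delta}4\Big).$$
Take $\omega=1/2$, $c=2/5$ and $T=\delta^{-1/2}$. Then $\bar p(0)=(5+3\delta)/8$ and $\bar p(2)=(1-\delta)/8$. As $\delta\to0$,
$$\begin{aligned}
G_1(A)&=\frac3{5+3\delta}-1=-\frac25-\frac{9\delta}{25}+o(\delta),\\
G_1(B)&=\frac9{2(5+3\delta)}+\frac1{2(1-\delta)}-1=\frac25-\frac\delta{25}+o(\delta),\\
G_2(A)&=2\exp\Big\{\frac{T\delta^2}{1-\delta^2}\Big\}-1=1+o(\delta),\\
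G_2(B)&=2\exp\Big\{T\Big(\frac3{4(1+\delta)}-1\Big)\Big\}-1=-1+o(\delta).
\end{aligned}$$
So $G(A)=-9\delta/25+o(\delta)$ and $G(B)=-\delta/25+o(\delta)$. Fix $\delta$ so that both are negative. Then fix $\zeta>0$ so that both remain negative with $A_\mu,B_\mu$ in place of $A',B'$. Since $\Pi\ge\frac12\Pi^\times$, Lemma 4 applies. ∎

**Proof of Theorem 2(b).** Let $\mu$ be the true mean and $\mu'$ the other constant. The functions $\ell_1=\log(A_{\mu'}/A_\mu)$ and $\ell_2=\log(B_{\mu'}/B_\mu)$ are affine in $y$. Under every distribution with mean $\mu$, their expectations therefore equal $-D(A_\mu\|A_{\mu'})$ and $-D(B_\mu\|B_{\mu'})$. Choose $\kappa,\Lambda>0$ so that, for both choices of $\mu$, these expectations are at most $-\kappa$ and $|\ell_i|\le\Lambda$.

Condition on the covariates. The generalized posterior odds of $\mu'$ against $\mu$ are a product of independent factors, one for each observed covariate value. For a value with outcomes $y_1,\dots,y_r$, the factor is
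$$F=\pi_1e^{\eta\Sigma_1}+\pi_2e^{\eta\Sigma_2},\qquad\Sigma_i=\sum_{h\le r}\ell_i(y_h).$$
Here $(\pi_1,\pi_2)$ is the probability vector proportional to $(\prod_hA_\mu(y_h)^\eta,\prod_hB_\mu(y_h)^\eta)$. It suffices to show that $\mathbf EF\le e^{-\eta\kappa r/4}$ for all $r\geq 1$.

First let $r\ge r_0:=(4\Lambda/\kappa)^2$, and put $\Sigma=\max(\Sigma_1,\Sigma_2)$. Then
$$\mathbf E\Sigma\le-\kappa r+2\Lambda\sqrt r\le-\kappa r/2.$$
Changing one outcome changes $\Sigma$ by at most $2\Lambda$. The exponential form of the bounded differences inequality gives
$$\mathbf EF\le\mathbf Ee^{\eta\Sigma}\le\exp\big(\eta\,\mathbf E\Sigma+\eta^2\Lambda^2r/2\big).$$
This is at most $e^{-\eta\kappa r/4}$ for $\eta\le\kappa/(2\Lambda^2)$.

For $r<r_0$ there are finitely many outcome sequences. Uniformly over them, $\pi_i=\frac12+O(\eta)$, and so $F=1+\eta(\Sigma_1+\Sigma_2)/2+O(\eta^2)$. Hence $\mathbf EF\le1-\eta\kappa r+O(\eta^2)$, uniformly in the true distribution. This is at most $e^{-\eta\kappa r/4}$ for small $\eta$. ∎

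**Proof of Theorem 3(a).** Let $p_1,\dots,p_k$ be the extreme points of $H$. Partition $\mathcal Y$ into cells $C_i\supset\operatorname{supp}p_i$. Define $Sp=\sum_ip(C_i)p_i\in H$. Let $\Pi_S$ be the image of $\Pi$ when $S$ is applied to every $q_x$, and let $m_S$ be its marginal likelihood. Put $\Pi'=(1-\alpha)\Pi+\alpha\Pi_S$.

Condition on the covariates and on the cells $C_{i_1},\dots,C_{i_n}$ containing the outcomes. The outcomes then have distribution $\prod_hp_{i_h}(y_h)$, and
$$m_S(y^n)=m(C_{i_1}\times\dots\times C_{i_n})\prod_hp_{i_h}(y_h).$$
So the conditional expectation of $m/m_S$ is at most 1. The claim follows from
$$\frac1{\Pi'(\mathcal H\mid Z^n)}\le\frac{(1-\alpha)m+\alpha m_S}{\alpha m_S}.\qquad∎$$

**Proof of Theorem 3(b).** We use the following fact. If $p_0$ is extreme in $H$, and $p\in H$ has $\operatorname{supp}p\subset\operatorname{supp}p_0$, then $p=p_0$. Indeed, $p_0\pm t(p-p_0)\in H$ for small $t$.

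Choose distinct extreme points $A,B$ with overlapping supports. Put $I=\operatorname{supp}B\setminus\operatorname{supp}A$. By the fact, $I$ is nonempty. It is a proper subset of $\operatorname{supp}B$, so $b:=B(I)\in(0,1)$. By the fact again, no $p\in H$ is supported in $I$. Hence $\max_{p\in H}p(I)=1-\chi$ for some $\chi>0$.

Take $A'=A$, $B'=B(\cdot\mid I)$ and $c=b(1-\chi/2)/(1-\omega)$. Then
$$G_1(p)=\frac{b\,p(I)}{1-\omega}+\frac1\omega\sum_{y:A(y)>0}\frac{B(y)p(y)}{A(y)}-1,\qquad G_2(p)=\frac1\omega e^{T(p(\operatorname{supp}A)-1)}-1.$$
In particular, for every $T$,
$$G(A)=\frac{1-b\chi/2}\omega-1.$$
Every other extreme point $p$ has $p(\operatorname{supp}A)<1$, and so
$$\lim_{T\to\infty}G(p)\le-\frac{b\chi}{2(1-\omega)}+\frac1\omega\max_{y:A(y)>0}\frac{B(y)}{A(y)}-1.$$
Both right-hand sides are negative for $\omega$ close to 1. Fix such an $\omega$, and then a large $T$. Finally perturb $A'$ and $B'$ to be strictly positive, and apply Lemma 4. ∎

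**Proof of Lemma 4.** Since $G$ is convex, $\max_HG<0$.

*One covariate value.* Let $0<t<\min(T,1/c)$. Declare a value $x$ *busy* with probability $ct$, and *quiet* otherwise. A busy value receives $N_x\sim\mathrm{Poisson}(T)$ independent outcomes from $A$. A quiet value receives $N_x\sim\mathrm{Poisson}(t)$ independent outcomes from $B$. For a distribution $p$ on $\mathcal Y$, set
$$R_x(p)=\frac{\prod_ip(y_i)}{\omega\prod_iA'(y_i)+(1-\omega)\prod_iB'(y_i)},\qquad r(p)=\mathbf ER_x(p).$$
We have $R_x\le\Lambda^{N_x}$, where $1/\Lambda$ is the smallest entry of $A'$ and $B'$. So $r$ is bounded and continuous.

For a quiet value, $R_x=1$ if $N_x=0$, and $R_x=p(y_1)/\bar p(y_1)$ if $N_x=1$. Its conditional expectation is thus $1+tG_1(p)+O(t^2)$, uniformly in $p$. For a busy value, dropping the second term of the denominator bounds the conditional expectation by $1+G_2(p)$. Consequently
$$r(p)\le1+tG(p)+O(t^2).$$
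Fix $t$ and $\gamma_0>0$ so that $\max_Hr<e^{-2\gamma_0}$. By compactness of the simplex there is a $C_0>0$ with
$$r(p)\le\exp(-2\gamma_0+C_0|p\psi|)\quad\text{for all }p.\tag{5}$$

*Many covariate values.* Generate data in this way independently for $x=1,\dots,s$. Let
$$\mathcal U=\Big\{q:\sum_{x\le s}|q_x\psi|\le\gamma_0s/C_0\Big\}.$$
For an arbitrary prior $\Pi'$, put
$$V_s=\int_{\mathcal U}\prod_{x\le s}R_x(q_x)\,d\Pi'(q).$$
By Fubini's theorem, independence and (5), $\mathbf EV_s\le e^{-\gamma_0s}$. The product of the denominators of the $R_x$ is the marginal likelihood $m^\times$ of $\Pi^\times$. So on any sample with $m'\ge\beta m^\times$, the posterior probability of $\mathcal U$ is at most $V_s/\beta$.

*Item 1 of the definition.* Take $s=\lfloor n/\mathbf EN_1\rfloor$. The $N_x$ are i.i.d. with finite variance and lattice span 1. By the local central limit theorem, $\Pr(\sum_{x\le s}N_x=n)\ge c_1n^{-1/2}$ for some $c_1>0$ and all large $n$.

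Condition on this event and on the set of busy values. Up to order, the data are then an i.i.d. sample of size $n$. Its distribution $P^*$ gives $x$ a probability proportional to $T$ or $t$, and conditional distribution $A$ or $B$, according to its type. For $x>s$ we set the conditional distribution to $A$. By averaging, some choice of busy values has
$$\mathbf E_{(P^*)^n}V_s\le c_1^{-1}\sqrt n\,e^{-\gamma_0s}.$$
Every $x\le s$ has probability at least $t/(Ts)$. So with $\epsilon=\gamma_0t/(C_0T)$, the inequality $\mathbf E_X|q_X\psi|\le\epsilon$ implies $q\in\mathcal U$.

Now let $\Pi\ge\beta_0\Pi^\times$ and $m'\ge e^{-\gamma n}m$. We may take $\beta=\beta_0e^{-\gamma n}$. With $\gamma=\gamma_0/(3\,\mathbf EN_1)$, the expected posterior probability of $\mathcal U$ is at most $e^{-\gamma n}$ for all $n$ beyond a threshold that does not depend on $\Pi'$.

*Item 2 of the definition.* An enlargement of $\Pi$ satisfies $\Pi'\ge\beta\Pi^\times$ for some $\beta>0$. Generate data for all $x\in\mathbb N$, and list them in order of increasing $x$. Since $\mathcal H\subset\mathcal U$ for every $s$, while the outcomes at $x=s+1$ are being read we have
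$$\Pi'(\mathcal H\mid Z^n)\le\Lambda^{N_{s+1}}V_s/\beta.$$
The right-hand side has expectation $O(e^{-\gamma_0s})$, which is summable in $s$. So it tends to zero almost surely. The list is also almost surely infinite. By Fubini's theorem we can fix the types and the counts so that the list is infinite and the convergence holds for almost all outcomes. These choices determine $q^*$ and the sequence $x_1,x_2,\dots$. ∎
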